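# Quadratic error of the conditional quantile for functional data with responses missing at random: the exact minimax constant under rapidly varying small ball probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a conditional quantile at a fixed curve $x$ when responses are missing at random. The model prescribes the law, asymptotically symmetric at $0$, of a signed distance $S$ from the covariate to $x$, and otherwise leaves the design free. The conditional distribution function is Hölder in the curve, is smooth of order two given $S$, and has a regular density. The observation probability is bounded below and has a given modulus of continuity.

For rapidly varying small ball probabilities, we find the minimax quadratic error with its exact constant in every infinite-dimensional separable normed space. The constant depends on the finite Kottman constant $\kappa$ of the space, and a new stratified local linear estimator attains it. For estimators that discard the curves with missing responses, the exact constant has $2$ in place of $\kappa$. For regularly varying small ball probabilities in Hilbert spaces, $L^p$ and $C[0,1]$, both constants are found within a factor $1.25$. We also correct the published expansion for the ordinary local linear estimator.

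**M.S.C. 2010:** Primary 62G05, 62G20, 62C20; Secondary 46B20.

**Key words:** local linear estimation; mean squared error; conditional quantile; functional variable; missing at random; minimax constant.

## 1 Introduction

Conditional quantiles yield prediction intervals and describe effects of a covariate that the regression function misses. Their nonparametric estimation goes back to Stone [25]. For a functional covariate, Ferraty et al. [12] obtained rates for kernel estimators. Ferraty et al. [13] computed exact bias and variance terms in regression, assuming smoothness only of the mean response given the distance to the target curve. Birke and Greger [3] study bias reduction in the functional setting.

Barrientos-Marin et al. [1] introduced local linear fitting along a real locating function, and Demongeot et al. [7] applied it to the conditional distribution function. Responses missing at random were considered by Ferraty et al. [14]. For the local linear quantile estimator with such responses, Bouabsa [4, Theorem 3.1] stated a quadratic error of the form
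$$B_1^2h_G^4+B_2^2h_K^4+\frac{V_0}{n\phi(h_K)},$$
where $\phi$ is the small ball probability. Litimein et al. [20] later obtained uniform rates and asymptotic normality for ergodic data.

These works analyse particular estimators. Minimax rates with complete functional data were studied by Mas [22] and by Chagny and Roche [6]. Robins and Ritov [23] showed that an unknown observation probability is a real obstacle in high dimension. For Euclidean covariates, Kennedy et al. [16] and Hou and Li [15] studied pointwise minimax rates in the related problem of treatment effects. To our knowledge, no exact minimax constant is known for the model of [4].

We first show that the expansion in [4] must be changed. It omits two factors, a cross term, and a selection bias that can dominate the other biases. We then ask how much of this bias any estimator can remove. The answer is governed by how far apart many points of a ball can be, and it leads to the exact minimax error when $\phi$ is rapidly varying. In $L^2$, the new estimator divides the worst-case quadratic error of the estimator of [4] by a factor that can be arbitrarily close to $4$.

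Several ingredients are classical. The covariance form of nonresponse bias and reweighting within classes come from survey sampling [2, 21]. The kernel $1-|u|^\rho$ is of Sacks–Ylvisaker type [24]. Our lower bound combines hidden random signs, as in [16, 23], with a hardest one-dimensional subfamily, as in Donoho and Liu [8]. The new points are the construction of the classes through Ramsey's theorem and the resulting exact constants.

Section 2 describes the model, the estimators and the hypotheses. Section 3 contains the results and their proofs. Section 4 applies them to the usual spaces of curves, and Section 5 concludes.

## 2 Model estimation

### 2.1 The conditional quantile estimates

Let $(X_i,Y_i,\delta_i)$, $1\le i\le n$, be independent copies of $(X,Y,\delta)$. The covariate $X$ lies in a separable semi-metric space $(\mathcal F,d)$ and is always observed. The real response $Y$ is observed only when $\delta=1$, and
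$$\mathbb P(\delta=1\mid X,Y)=P(X).$$
Let $F^z$ and $f^z$ be the distribution function and the density of $Y$ given $X=z$. Fix $x\in\mathcal F$ and $\alpha\in(0,1)$. The target is
$$t=t_\alpha(x)=\inf\{y:F^x(y)\ge\alpha\}.$$

A locating function is a measurable $\varpi$ with $|\varpi(x,z)|=d(x,z)$. We take the two locating functions of [4] to be equal, and we put $S=\varpi(x,X)$ and $\phi(h)=\mathbb P(|S|\le h)$. The values $S_i$ are part of the data.

Given weights $W_i\ge0$ that vanish when $\delta_i=0$, the local linear estimate of $F^x$ is
$$\widehat F(y)=\frac{\sum_{i,j}Q_{ij}G_j(y)}{\sum_{i,j}Q_{ij}},\qquad Q_{ij}=S_i(S_i-S_j)W_iW_jK_iK_j. \tag{2.1}$$
Here $K_i=K(S_i/h_K)$ and $G_j(y)=G((y-Y_j)/h_G)$, read as $1\{Y_j\le y\}$ if $h_G=0$. The quantile estimate is $\inf\{y:\widehat F(y)\ge\alpha\}$, or $0$ if the denominator vanishes. The choice $W_i=\delta_i$ gives the estimator $\widehat t$ of [4].

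The *stratified estimator* $\widetilde t$ uses $h_G=0$ and the following weights. Let
$$M=\big\lceil(\log\min\{n\phi(h_K),1/h_K\})^2\big\rceil .$$

1. Cut $[-h_K,h_K]$ into $2M$ equal intervals. A *slice* consists of all the curves whose $S_i$ falls in one interval, whether or not their responses are observed.
2. In each slice, repeatedly remove a set of $M$ curves of smallest diameter, breaking ties by the indices. These sets are the *strata*. Stop when fewer than $M$ curves remain, and give those weight $0$.
3. In a stratum $\mathcal C$, put $W_i=M\delta_i/\sum_{j\in\mathcal C}\delta_j$, with $0/0=0$.

The geometry of $\mathcal F$ enters through one number. Let $\kappa\in[0,2]$ be the infimum of the $\kappa'>0$ with the following property: there is an integer $k$ such that, for all small $r$, any $k$ points of the closed ball $B(x,r)$ include two at distance at most $\kappa'r$.

In a normed space, $\kappa$ is the finite Kottman constant [5, 17]. It is $0$ in finite dimension, by compactness. It is at least $\sqrt2$ in infinite dimension, because the space then has almost Euclidean subspaces of every finite dimension (Dvoretzky [10]).

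Fix positive constants $r_0,L_0,L,L_1,f_0$, together with $p_0\in(0,1)$ and $b\in(0,1]$. Below, $z,z'\in B(x,r_0)$ and $y,y'\in[t-r_0,t+r_0]$.

**(H1)** $S$ has a prescribed law, with $\phi$ continuous, $\phi(0)=0$ and $\phi(h)>0$ for $h>0$. As $h\to0$, the law of $S/h$ given $|S|\le h$ tends to that of a symmetric variable $U$ on $[-1,1]$. For some $\tau\in(0,\infty]$, $\mathbb P(|U|\le u)=u^\tau$ for $0\le u<1$.

**(H2)** There are numbers $q_y$ such that, almost surely on $\{|S|\le r_0\}$,
$$|\mathbb P(Y\le y\mid S)-F^x(y)-q_yS|\le L_0S^2 .$$

**(H3)** $|F^z(y)-F^{z'}(y)|\le L\,d(z,z')^b$.

**(H4)** $f^x(t)\ge f_0$, $\ \mathbb E[|Y|^3\mid X=z]\le L_1$, and
$$|f^z(y)-f^{z'}(y')|\le L_1\big(d(z,z')^b+|y-y'|\big).$$

**(H5)** $P(z)\ge p_0$ and $|P(z)-P(z')|\le\omega(d(z,z'))$. Here $\omega$ is a given continuous, concave, increasing function with $\omega(0)=0$, regularly varying at $0$ with index $\gamma\in[0,1]$.

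**(H6)** $K$ is even, nonnegative, continuous on $[-1,1]$ and zero elsewhere, and $\mu=\mathbb EK(U)>0$. $G$ is the distribution function of a centred law on $[-1,1]$.

**(H7)** $h_K\to0$, $h_G\to0$ and $n\phi(h_K)\to\infty$.

One of the lower bounds also needs the following property.

**(H8)** $\mathcal F$ is normed. For all $k$ and all $\kappa'<\kappa$, there are unit vectors $e_1,\dots,e_k$ with $\|se_i-s'e_j\|\ge\kappa'(s+s')/2$ for $i\ne j$ and $s,s'\ge0$.

Let $\mathcal P$ be the set of all locating functions and laws that jointly satisfy (H1)–(H5). The minimax quadratic error is
$$R_n=\inf_T\sup_{\mathcal P}\mathbb E(T-t)^2 .$$
The complete-case minimax error $R_n^{\rm cc}$ restricts $T$ to functions of all the $(S_i,\delta_i)$ and of the pairs $(X_i,Y_i)$ with $\delta_i=1$. The estimator $\widehat t$ is of this kind.

**Remark 2.1.** Hypothesis (H1) plays the role of the concentration and centring conditions of [4]. As there, nothing else is assumed about the design. The function $\phi$ is regularly varying if $\tau<\infty$ and rapidly varying if $\tau=\infty$. The second case is the usual one for infinite-dimensional data. Hypotheses (H2)–(H5) are quantitative forms of (H2), (H9) and (H10) in [4], with a Lipschitz density in $y$. We add the moment bound to keep the quadratic error finite. Section 4 verifies (H8) for Hilbert spaces, $L^p[0,1]$ and $C[0,1]$.

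## 3 Results

The main result is Theorem 3.1. Its upper bounds follow from Theorem 3.2, which rests on Lemmas 3.3–3.6. Its lower bounds are proved in Lemmas 3.7 and 3.8.

### 3.1 Main results: the minimax quadratic error

Put $\rho=b+\gamma\in(0,2]$. For $c>0$, let
$$\psi_c(s)=L_0s^2+\frac{c^\rho L\,s^b\omega(s)}{4p_0},$$
and let $h_n(c)$ solve $n\phi(h)\psi_c(h)^2=\alpha(1-\alpha)/p_0$. Define
$$\mathfrak r_n(c)=C_{\tau,\rho}\,\frac{\psi_c(h_n(c))^2}{f_0^2},$$
where $C_{\infty,\rho}=1$ and, for $\tau<\infty$,
$$C_{\tau,\rho}=\frac{\tau\,\nu^{2\rho}}{\tau+2\rho},\qquad \nu^{\tau+2\rho}=\frac{(\tau+\rho)(\tau+2\rho)}{\tau\rho}. \tag{3.1}$$

**Theorem 3.1.** *Let $\mathcal F$ be an infinite-dimensional separable normed space. Consider the model (H1)–(H5), with $L_1$ larger than a constant depending only on $\alpha,f_0,L$.*

*(i) If $\tau=\infty$, then*
$$R_n=(1+o(1))\,\mathfrak r_n(\kappa),\qquad R_n^{\rm cc}=(1+o(1))\,\mathfrak r_n(2).$$
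*In particular, $R_n^{\rm cc}/R_n\to(2/\kappa)^{2\rho}$ if $\rho<2$.*

*(ii) If $\tau<\infty$ and (H8) holds, then $R_n/\mathfrak r_n(\kappa)$ and $R_n^{\rm cc}/\mathfrak r_n(2)$ both lie between $0.8-o(1)$ and $1+o(1)$. Only the lower bound on $R_n$ uses (H8).*

*With suitable kernels and bandwidths, $\widetilde t$ attains the upper bounds on $R_n$ and $\widehat t$ attains those on $R_n^{\rm cc}$.*

*Proof.* The lower bounds are Lemma 3.8. For the upper bounds take $h_G=0$, and let $c=\kappa$ for $\widetilde t$ and $c=2$ for $\widehat t$. The function $\psi_c$ is regularly varying with index $\rho$, and $U^2\le|U|^\rho$. Theorem 3.2 therefore bounds the maximal risk by
$$\frac{1+o(1)}{f_0^2\mu^2}\left\{\psi_c(h_K)^2\big(\mathbb E[K(U)|U|^\rho]\big)^2+\frac{\alpha(1-\alpha)\,\mathbb EK^2(U)}{p_0\,n\phi(h_K)}\right\}. \tag{3.2}$$

Let $\tau=\infty$. Take $K=1$ on $[-1,1]$ and $h_K=\nu h_n(c)$ with $\nu>1$. Since $\phi(h_K)/\phi(h_n(c))\to\infty$, the bound (3.2) is $(\nu^{2\rho}+o(1))\mathfrak r_n(c)$. Now let $\nu$ decrease to $1$ slowly enough. Rapid variation also gives $h_n(2)\sim h_n(\kappa)$, which yields the limit of the ratio.

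Let $\tau<\infty$. Take $K(u)=1-|u|^\rho$ and $h_K=\nu h_n(c)$, with $\nu$ as in (3.1). Then
$$\mu=\frac{\rho}{\tau+\rho},\qquad \mathbb E[K(U)|U|^\rho]=\nu^{-\tau-2\rho},\qquad \mathbb EK^2(U)=\frac{2\rho}{\tau}\,\nu^{-\tau-2\rho}. \tag{3.3}$$
Substitution in (3.2) gives $(1+o(1))\mathfrak r_n(c)$. □

For the next theorem, write $\Upsilon(S)=\mathbb P(Y\le t\mid S)$ and
$$\langle Z\rangle=\frac{\mathbb E[K(S/h_K)Z]}{\mathbb E[K(S/h_K)]}.$$
The three bias terms are
$$B_G=\big\langle G((t-Y)/h_G)-F^X(t)\big\rangle,\qquad B_K=\big\langle\Upsilon(S)-\alpha-q_tS\big\rangle,$$
$$B_P=\frac{\big\langle\operatorname{Cov}(P(X),F^X(t)\mid S)\big\rangle}{P(x)}.$$
We also set
$$V=\frac{\alpha(1-\alpha)\,\mathbb EK^2(U)}{P(x)\mu^2},\qquad B^*=\frac{L\,h_K^b\,\omega(h_K)\,\mathbb E[K(U)|U|^\rho]}{4p_0\mu}.$$
Finally, let $\sigma_n$ be the mean of $|\operatorname{Cov}(P(X),F^X(t)\mid S)|$ given $|S|\le h_K$.

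**Theorem 3.2.** *Let $\mathcal F$ be any separable semi-metric space. Under (H1)–(H7), the following hold uniformly over $\mathcal P$.*

*(a) We have*
$$f^x(t)^2\,\mathbb E(\widehat t-t)^2=(B_G+B_K+B_P)^2+\frac{V}{n\phi(h_K)}+o\Big(h_G^4+h_K^4+\sigma_n^2+\frac1{n\phi(h_K)}\Big).$$
*Moreover, $|B_P|\le(2^\rho+o(1))B^*$ and $\sigma_n=O(B^*)$.*

*(b) We have*
$$f^x(t)^2\,\mathbb E(\widetilde t-t)^2\le(|B_K|+\kappa^\rho B^*)^2+\frac{V}{n\phi(h_K)}+o\Big(h_K^4+(B^*)^2+\frac1{n\phi(h_K)}\Big),$$
*with equality if $\kappa=0$.*

The first two biases are the familiar ones. Consider a fixed law for which $\Upsilon''(0)$ exists and $\partial_yf^z(y)$ is continuous at $(x,t)$. Taylor's formula gives
$$B_G=\frac{h_G^2}2\,\partial_yf^x(t)\int s^2dG(s)+o(h_G^2),\qquad B_K=\frac{h_K^2}{2\mu}\,\Upsilon''(0)\,\mathbb E[K(U)U^2]+o(h_K^2).$$
The selection bias $B_P$ is absent from [4].

*Proof.* We work along an arbitrary sequence of members of $\mathcal P$, which gives the uniformity. Write
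$$h=h_K,\quad g=h_G,\quad f=f^x(t),\quad N=n\phi(h),\quad u_i=S_i/h,\quad v_i=(1,u_i)^\top .$$
Sums run over the $N'$ indices with $|u_i|\le1$. The count $N'$ is binomial with mean $N$.

We treat both estimators together.

- For $\widehat t$, rescale the weights to $W_i=\delta_i/P(x)$. Put $M=1$ and $r_n=g^2+h^2+\sigma_n+N^{-1/2}$.
- For $\widetilde t$, we have $g=0$. Put $r_n=h^2+h^b\omega(h)+N^{-1/2}$. Here $M\to\infty$ and $(1-p_0)^M=o(r_n)$.

In both cases, $M^k=o(\sqrt N)$ and $M^k(h^b+g^2)\to0$ for every fixed $k$.

Let $s_0=\min\{r_0/2,f_0/(2L_1)\}$ and $|y-t|\le s_0$. Define
$$\pi_i=\mathbb E[W_i\mid X_1,\dots,X_n],\qquad H_i(y)=\mathbb E[G_i(y)\mid X_i],\qquad m_i(y)=H_i(y)-F^x(y)-q_yS_i .$$
Since $G$ is centred, (H4) gives $|H_i(y)-F^{X_i}(y)|\le L_1g^2$. The event $h/2<|S|\le h$ has positive probability for small $h$. Hence (H2) and (H3) give, on $\{|u_i|\le1\}$,
$$|q_y|h\le Ch^b,\qquad |m_i(y)|\le C(h^b+g^2),\qquad |\mathbb E[m_i(y)\mid S_i]|\le C(h^2+g^2). \tag{3.4}$$

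Put $\widehat\Gamma=N^{-1}\sum W_iK_iv_iv_i^\top$. The fit (2.1) reproduces affine functions of $S_i$. So, when $\widehat\Gamma$ is invertible,
$$\widehat F(y)-F^x(y)=(1,0)\,\widehat\Gamma^{-1}(T_1+T_2+T_3+T_4)(y), \tag{3.5}$$
where
$$T_1=\frac1N\sum W_iK_iv_i(G_i-H_i),\qquad T_2=\frac1N\sum(W_i-\pi_i)K_iv_im_i,$$
$$T_3=\frac1N\sum(\pi_i-1)K_iv_im_i,\qquad T_4=\frac1N\sum K_iv_im_i .$$
Let $Z_j$ be the first coordinate of $T_j(t)/\mu$, and let $Z=Z_1+Z_3+Z_4$. By Lemmas 3.5 and 3.6, $f^2$ times the quadratic error equals $\mathbb EZ^2+o(r_n^2)$.

Because responses are missing at random, $Z_1$ is centred given all the $(X_i,\delta_i)$. Thus $\mathbb EZ^2=\mathbb EZ_1^2+\mathbb E(Z_3+Z_4)^2$. Uniformly in $i$,
$$\operatorname{Var}(G_i(t)\mid X_i)=\alpha(1-\alpha)+o(1),\qquad \mathbb E[W_i^2\mid X_1,\dots,X_n]=\frac1{P(x)}+o(1).$$
For $\widetilde t$, the second relation comes from Lemma 3.3 and excludes the at most $2M^2$ discarded curves. It follows that $\mathbb EZ_1^2=(V+o(1))/N$.

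For $\widehat t$, we have $\pi_i=P(X_i)/P(x)$. By Lemma 3.5, $Z_3+Z_4$ is within $o(r_n)$ of its mean in $L^2$. Split
$$m_i(t)=[H_i(t)-F^{X_i}(t)]+[\Upsilon(S_i)-\alpha-q_tS_i]+[F^{X_i}(t)-\Upsilon(S_i)].$$
Since $\pi_i=1+o(1)$, the first two brackets contribute $B_G+o(g^2)$ and $B_K+o(h^2)$ to the mean. Conditioning on $S_i$ shows that the third contributes $(1+o(1))B_P$. This proves the expansion in (a).

Grüss's inequality bounds a covariance by one quarter of the product of the two oscillations. Given $S$, the curve lies in a set of diameter at most $2|S|$. Hence
$$|\operatorname{Cov}(P(X),F^X(t)\mid S)|\le\tfrac14L(2|S|)^b\,\omega(2|S|).$$
Regular variation and monotonicity give
$$\frac{(hv)^b\omega(hv)}{h^b\omega(h)}\to v^\rho\quad\text{uniformly for bounded }v\ge0. \tag{3.6}$$
The bounds on $B_P$ and $\sigma_n$ follow.

For $\widetilde t$, Lemma 3.5 gives $\|Z_4-B_K\|_2=o(r_n)$. Lemma 3.4 gives $\|Z_3\|_2\le(\kappa')^\rho B^*+o(r_n)$ for every $\kappa'>\kappa$. Since $B^*=O(r_n)$, we may let $\kappa'\downarrow\kappa$. This proves (b). □

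We now prove the lemmas, keeping the same notation. The first two concern the stratified weights.

**Lemma 3.3.** *Let $i,j$ belong to a stratum $\mathcal C$, and let $\bar\pi$ be the mean of the $\pi_l$ over $\mathcal C$. Then*
$$|\pi_i-\pi_j|\le\frac{M}{M-1}\,\frac{|P(X_i)-P(X_j)|}{p_0},\qquad 0\le1-\bar\pi\le(1-p_0)^M .$$
*Given the curves, each moment of $W_i$ is uniformly bounded, and the second moment is $1/P(x)+o(1)$ uniformly.*

*Proof.* Condition on the curves. Let $N_{ij}$ count the observed responses in $\mathcal C\setminus\{i,j\}$. The difference $W_i-W_j$ vanishes unless exactly one of $\delta_i,\delta_j$ equals $1$. Therefore
$$\pi_i-\pi_j=M\,\big(P(X_i)-P(X_j)\big)\,\mathbb E\frac1{1+N_{ij}} .$$
The count $N_{ij}$ stochastically dominates a binomial $(M-2,p_0)$ variable. So the last expectation is at most $1/((M-1)p_0)$.

The weights of $\mathcal C$ sum to $M$ unless all its responses are missing. This gives the bound on $\bar\pi$.

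Finally, $W_i=\delta_iM/(1+N_i)$, where $N_i$ counts the observed responses in $\mathcal C\setminus\{i\}$ and is independent of $\delta_i$. The ratio $N_i/M$ has mean $P(x)+o(1)$. By Hoeffding's inequality, a fixed deviation from this mean has probability exponentially small in $M$. Since $W_i\le M$, the moment statements follow. □

**Lemma 3.4.** *Let $\kappa'>\kappa$, and let $\Lambda(u)$ be $K(u)$ or $uK(u)$. For the stratified weights, uniformly in $|y-t|\le s_0$,*
$$\Big|\frac1N\sum(\pi_i-1)\Lambda(u_i)m_i(y)\Big|\le\frac{(\kappa')^\rho Lh^b\omega(h)}{4p_0}\cdot\frac1N\sum|\Lambda(u_i)|\,|u_i|^\rho+o(r_n)\Big(1+\frac{N'}N\Big),$$
*where the $o(r_n)$ is deterministic.*

*Proof.* Take $k$ from the definition of $\kappa$. Consider a slice with outer radius $R\le h$. Call two of its curves close if their distance is at most $\kappa'R$. Any $k$ of its curves include a close pair.

The Erdős–Szekeres bound [11] says that a graph on $\binom{M+k-2}{k-1}\le M^k$ vertices has a clique of size $M$ or an independent set of size $k$. Hence the next stratum has diameter at most $\kappa'R$ as long as at least $M^k$ curves remain. Call a stratum with this diameter bound good.

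At most $2M^{k+1}$ curves lie outside the good strata. Their contribution is $O(M^{k+1}/N)=o(r_n)$.

Let $\mathcal C$ be good, with diameter $D_{\mathcal C}$, and fix $j\in\mathcal C$. Then $D_{\mathcal C}\le\kappa'h(|u_j|+1/M)$. We make two replacements in
$$\frac1M\sum_{i\in\mathcal C}(\pi_i-1)\Lambda(u_i)m_i .$$
Replacing $1$ by $\bar\pi$ costs $o(r_n)$, by Lemma 3.3. Replacing $\Lambda(u_i)$ by $\Lambda(u_j)$ then costs $o(h^b\omega(h))$. Indeed, $\Lambda$ is uniformly continuous on $[-1,1]$, $|\pi_i-\bar\pi|\le C\omega(h)$ and $|m_i|\le Ch^b$.

By (H3) and (3.4), the oscillation of $m_i$ on $\mathcal C$ is at most $LD_{\mathcal C}^b+Ch^b/M$. Grüss's inequality, Lemma 3.3 and (3.6) give
$$\Big|\frac1M\sum_{i\in\mathcal C}(\pi_i-\bar\pi)m_i\Big|\le\frac{M\,\omega(D_{\mathcal C})}{4(M-1)p_0}\Big(LD_{\mathcal C}^b+\frac{Ch^b}M\Big)\le\frac{Lh^b\omega(h)}{4p_0}\big((\kappa'|u_j|)^\rho+o(1)\big).$$
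Multiply by $|\Lambda(u_j)|/N$, and sum over $j\in\mathcal C$ and over the good strata. □

**Lemma 3.5.** *For both estimators and every $q\ge2$, the following hold uniformly in $|y-t|\le s_0$.*

*(i) $\|T_1\|_q=O(N^{-1/2})$, $\ \|T_2\|_q+\|T_4-\mathbb ET_4\|_q=o(N^{-1/2})$ and $\|Z\|_q=O(r_n)$. For $\widehat t$, also $\|T_3-\mathbb ET_3\|_q=o(N^{-1/2})$.*

*(ii) There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)=O(N^{-q})$ on which $\widehat F$ is a distribution function and*
$$|\widehat F(y)-F^x(y)|\le Cr_n+o(1)|y-t|+\xi(y),\qquad \|\xi(y)\|_q\le C_qN^{-1/2}.$$

*(iii) For each fixed real $s$, $\ \widehat F(t+sr_n)=\alpha+fsr_n+Z+o_P(r_n)$.*

*Proof.* A sum of independent centred variables bounded by numbers $c_j$ has $L^q$ norm at most $C_q(\sum c_j^2)^{1/2}$. By symmetrization, an i.i.d. sum of terms bounded by $c\,1\{|u_i|\le1\}$ is therefore within $C_qc\sqrt N$ of its mean in $L^q$. With (3.4), this handles the fluctuations of $T_4$, and those of $T_3$ for $\widehat t$.

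For $T_1$, condition on all the $(X_i,\delta_i)$ and use the bounded moments of $W_i$. For $T_2$, condition on the curves. There are at most $N'/M$ independent blocks, each bounded by $CM(h^b+g^2)/N$. Hence
$$\|T_2\|_q\le C_q(h^b+g^2)\sqrt{M/N}=o(N^{-1/2}).$$

Next, $|\mathbb ET_4|\le C(h^2+g^2)$ by (3.4). For $\widetilde t$, Lemma 3.4 gives $|T_3|\le Cr_n(1+N'/N)$, and $\|N'/N-1\|_q=O(N^{-1/2})$. For $\widehat t$, the densities are bounded near $(x,t)$ by (H4), so
$$|\operatorname{Cov}(P(X),F^X(y)-F^X(t)\mid S)|\le C\omega(h)|y-t|\quad\text{on }\{|S|\le h\}.$$
Conditioning on $S$ then gives $|\mathbb ET_3(y)|\le Cr_n+C\omega(h)|y-t|$. In particular $\|Z\|_q=O(r_n)$, and (i) is proved.

Let $\Gamma=\operatorname{diag}(\mu,\mathbb E[K(U)U^2])$, which is positive definite. In $\widehat\Gamma$, write $W_i=1+(\pi_i-1)+(W_i-\pi_i)$. We have $\pi_i=1+o(1)$ uniformly, apart from at most $2M^2$ indices. By (H1) and the same moment bounds, $\|\widehat\Gamma-\Gamma\|$ is at most $o(1)$ plus a variable of $L^q$ norm $O(\sqrt{M/N})$.

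Let $\mathcal E=\{\|\widehat\Gamma-\Gamma\|\le c_0\}$ for a small constant $c_0$. Then $\mathbb P(\mathcal E^c)=O(N^{-q})$ for all $q$. On $\mathcal E$,
$$\widehat F=\sum w_iG_i,\qquad w_i=N^{-1}W_iK_i\,(1,0)\widehat\Gamma^{-1}v_i\in[0,CW_i/N],\qquad \sum w_i=1 .$$
So $\widehat F$ is a distribution function there. The bound in (ii) follows from (3.5) and the estimates above.

Since $(1,0)\widehat\Gamma^{-1}\to(1/\mu,0)$ in probability, (3.5) gives (iii) for $s=0$. For general $s$, condition on all the $(X_i,\delta_i)$. By (H4), the variables $G_i(t+sr_n)-G_i(t)$ have means $(f+o(1))sr_n$ and variances $O(r_n)$. They are independent, and $\sum w_i^2=O_P(1/N)$. This proves (iii). □

**Lemma 3.6.** *If $T$ is $\widehat t$ or $\widetilde t$, then $\|f(T-t)+Z\|_2=o(r_n)$.*

*Proof.* On $[t-s_0,t+s_0]$ we have $f^x\ge f_0/2$. By Lemma 3.5(ii) and monotonicity, for a large constant $C'$,
$$\mathbb P(|T-t|>s,\ \mathcal E)\le C_q(s\sqrt N)^{-q},\qquad C'r_n\le s\le s_0 .$$
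Put $\mathcal E'=\mathcal E\cap\{|T-t|\le s_0\}$. It follows that $\|(T-t)1_{\mathcal E'}\|_4=O(r_n)$, and that $\mathcal E'$ fails with probability $O(N^{-q})$ for every $q$.

Whenever $\widehat F$ is defined, it equals $0$ to the left of all the points $Y_i-g$ with $|u_i|\le1$, and $1$ to the right of all the corresponding $Y_i+g$. So we always have $|T|\le g+\max_{|u_i|\le1}|Y_i|$. By (H4), $\mathbb E|T-t|^3\le CN$. Hölder's inequality now shows that the complement of $\mathcal E'$ contributes $o(1/N)$ to $\mathbb E(T-t)^2$.

The variable $Z/r_n$ is tight. Apply Lemma 3.5(iii) on a finite grid of values of $s$, arbitrarily wide and fine, and use the monotonicity of $\widehat F$. This gives $f(T-t)+Z=o_P(r_n)$. The fourth moment bounds turn this into convergence in $L^2$. □

We turn to the lower bounds. From now on, $\mathcal F$ is an infinite-dimensional normed space.

**Lemma 3.7.** *Let $\Omega$ be concave and increasing with $\Omega(0)=0$, and let $1<\kappa'\le2$ and $h>0$. Let $e_j$ be distinct unit vectors with labels $\varepsilon_j=\pm1$. The function $x+se_j\mapsto\varepsilon_jA_\Omega(s)$, $s\ge0$, has modulus of continuity $\Omega$ in each of the following cases.*

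*(A) $\|se_i-s'e_j\|\ge\kappa'(s+s')/2$ for all $s,s'\ge0$ whenever $\varepsilon_i\ne\varepsilon_j$, and*
$$A_\Omega(s)=\tfrac12\Omega(\kappa'\min\{s,h\}).$$

*(B) $\|e_i-e_j\|\ge\kappa'$ whenever $\varepsilon_i\ne\varepsilon_j$, and*
$$A_\Omega(s)=\big(\tfrac12\Omega(\kappa'h)-\Omega((h-s)_+)\big)_+ .$$

*Moreover, if $\kappa'<\kappa$, there are arbitrarily many unit vectors at mutual distances at least $\kappa'$.*

*Proof.* In both cases $A_\Omega(0)=0$, and subadditivity gives $|A_\Omega(s)-A_\Omega(s')|\le\Omega(|s-s'|)$. Since $|s-s'|\le\|se_i-s'e_j\|$, this settles the pairs with equal labels and the pairs where one value is zero.

For opposite labels in case (A), concavity gives $A_\Omega(s)+A_\Omega(s')\le\Omega(\kappa'(s+s')/2)$, which suffices.

For the rest we use a convexity remark. If $\|z'\|\le1\le\|z-z'\|$, then the convex function $s\mapsto\|sz-z'\|$ is nondecreasing on $[1,\infty)$.

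In case (B), the remark shows that $\max\{s,h\}e_i$ and $\max\{s',h\}e_j$ are at distance at least $\kappa'h$. Therefore
$$\Omega(\kappa'h)\le\Omega((h-s)_+)+\Omega(\|se_i-s'e_j\|)+\Omega((h-s')_+).$$
This is the required inequality for two nonzero values with opposite labels.

Finally, if $\kappa'<\kappa$, the unit ball contains arbitrarily many points at mutual distances greater than $\kappa'>1$. None of them is zero. By the remark, they can be normalized one at a time without decreasing any distance. □

**Lemma 3.8.** *The lower bounds of Theorem 3.1 hold.*

*Proof.* Let $c=\kappa$ for $R_n$ and $c=2$ for $R_n^{\rm cc}$. Fix $\kappa'\in(1,c)$, $\lambda\in(0,1)$, $p_1\in(p_0,1)$ and $f_1\in(f_0,2f_0)$. Put $h=\nu h_n(c)$. Here $\nu$ is given by (3.1) if $\tau<\infty$, and is any fixed number in $(0,1)$ if $\tau=\infty$.

*Step 1: response laws and amplitudes.* Let $F_*$ be the normal distribution function with $F_*(0)=\alpha$ and $F_*'(0)=f_1$. Choose a smooth $\Theta:[0,1]\to[0,1]$ with
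$$\Theta(0)=\Theta(1)=0,\qquad \Theta(\alpha)=1,\qquad |\Theta'|\le\frac2{\alpha(1-\alpha)}.$$
By approximating the tent function, we can make $J=\int_0^1(\Theta')^2$ arbitrarily close to $1/(\alpha(1-\alpha))$. We use
$$F^z=F_*+\eta(z)\,\Theta(F_*).$$
Suppose that $\sup|\eta|\to0$ and that $\eta$ has $b$-Hölder constant at most $L$. Then, for large $n$, these are distribution functions satisfying (H3) and (H4). This is where $L_1$ must be large enough.

With $A_\Omega$ from Lemma 3.7, let $a_1=\lambda A_\Omega$ for $\Omega(s)=Ls^b$, and let $a_2=\lambda A_\omega$. Define
$$\Delta=L_0h^2+\frac{a_1(h)a_2(h)}{p_1},\qquad \zeta(s)=\Delta-L_0\min\{s,h\}^2,\qquad D=\zeta-\frac{a_1a_2}{p_1}.$$
Then $0\le D\le\Delta$, and $D(s)=0$ for $s\ge h$. The $b$-Hölder constant of $\zeta$ is at most $2L_0h^{2-b}=o(1)$.

The families below are indexed by $\theta\in[-1,1]$. We define $\eta$ and $P$ on finitely many rays issuing from $x$. McShane's formula, followed by truncation, extends them to $\mathcal F$ with the same moduli and bounds.

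*Step 2: a family for arbitrary estimators.* Take $4n^3$ unit vectors $e_j$. If $\tau=\infty$, choose them at mutual distances at least $\kappa'$ and use case (B). If $\tau<\infty$, choose them by (H8) and use case (A).

Let $\varpi$ be positive on the first $2n^3$ rays and negative on the others. Draw $S$ from its prescribed law, and put $X=x+|S|e_j$, with $j$ uniform among the rays that have the sign of $S$. Choose labels with $\varepsilon_{2l}=-\varepsilon_{2l-1}$, and set
$$\eta(x+se_j)=\varepsilon_ja_1(s)+\theta\zeta(s),\qquad P(x+se_j)=p_1-\theta\varepsilon_ja_2(s).$$
Lemma 3.7 gives (H3)–(H5) for large $n$. We also have
$$\eta(x)=\theta\Delta,\qquad \mathbb E[\eta(X)\mid S]=\theta\zeta(|S|), \tag{3.7}$$
so (H2) holds with $q_y=0$.

Now let the $\varepsilon_{2l-1}$ be independent random signs. With probability at least $1-1/n$, the $n$ curves fall in distinct pairs of rays. Their labels are then independent. Averaging over a label gives
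$$\mathbb P(\delta=1,\ Y\le y\mid X)=p_1\big\{F_*(y)+\theta D(|S|)\,\Theta(F_*(y))\big\}. \tag{3.8}$$
Thus the mixture law of the data is within $1/n$, in total variation, of the law of an i.i.d. sample from (3.8).

*Step 3: a family for complete-case estimators.* Take a unit vector $e$ and a linear functional $\ell$ of norm one with $\ell(e)=1$. Take another unit vector $e'$ with $\ell(e')\ge\kappa'/2$. Give label $+1$ to $e,e'$ and label $-1$ to $-e,-e'$. Applying $\ell$ shows that case (A) holds.

Let $\varpi$ be positive on the rays $\pm e$ and negative on the rays $\pm e'$. Given $S$, with $s=|S|$, place $X$ at radius $s$ on a ray having the sign of $S$. Choose the label $\varepsilon$ with probability $\frac12(1+\theta\varepsilon a_2(s)/p_1)$. On that ray, set
$$\eta=\varepsilon a_1(s)+\theta D(s),\qquad P=\frac{p_1}{1+\theta\varepsilon a_2(s)/p_1}.$$
Then (3.7) holds again, and $P$ has modulus $(\lambda+o(1))\omega$.

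For $s'<s\le h$, concavity gives $a_2(s)-a_2(s')\le a_2(h)(s-s')/s$. Since $a_1(s)\le Ls^b$, the product $a_1a_2$ has $b$-Hölder constant at most $2La_2(h)=o(1)$. So this family also lies in $\mathcal P$ for large $n$.

Given $S$, each label occurs together with $\delta=1$ with probability $p_1/2$, whatever $\theta$ is. The complete-case data therefore depend on $\theta$ only through the law of the observed responses.

*Step 4: the one-dimensional problem.* In both resulting experiments, the likelihood ratio with respect to $\theta=0$ is $\prod_{i\le n}(1+\theta\chi_i)$, where
$$\chi_i=\frac{\delta_iD(|S_i|)\,\Theta'(F_*(Y_i))}{1+\eta_i^0\,\Theta'(F_*(Y_i))}.$$
Here $\eta_i^0=0$ in Step 2, and $\eta_i^0=\pm a_1(|S_i|)$ according to the label in Step 3. Under $\theta=0$, the $\chi_i$ are i.i.d., centred and uniformly $o(1)$. Their total variance is
$$I_n=(1+o(1))\,np_1J\,\mathbb ED(|S|)^2 .$$

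By (3.7), $t=-(\theta+o(1))\Delta/f_1$ uniformly. Given an estimator $T$, let $\widehat\theta$ be $-f_1T/\Delta$ truncated to $[-1,1]$. Its loss is bounded, so the total variation error in Step 2 is negligible. Hence
$$\sup_{\mathcal P}\mathbb E(T-t)^2\ge\frac{\Delta^2}{f_1^2}\Big(\sup_{|\theta|\le1}\mathbb E_\theta(\widehat\theta-\theta)^2-o(1)\Big). \tag{3.9}$$
Regular variation gives $\psi_c(h)\sim\nu^\rho\psi_c(h_n(c))$ and
$$\lambda^2\Big(\frac{\kappa'}c\Big)^\rho\frac{p_0}{p_1}-o(1)\le\frac{\Delta}{\psi_c(h)}\le1+o(1). \tag{3.10}$$

Suppose $\tau=\infty$. Then $I_n\le C\phi(h)/\phi(h_n(c))\to0$, so the total variation distance between the laws at $\theta=\pm1$ tends to $0$. Since $\frac12\{(\widehat\theta-1)^2+(\widehat\theta+1)^2\}\ge1$, the supremum over $\theta$ in (3.9) is at least $1-o(1)$.

Suppose $\tau<\infty$. Then $D(h|u|)/\Delta\to1-|u|^\rho$ uniformly on $[-1,1]$. By (3.3) and (3.10),
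$$\limsup I_n\le I:=\frac{p_1}{p_0}\,J\alpha(1-\alpha)\,\frac{2\rho}\tau .$$
Pass to a subsequence along which $I_n\to I'\le I$. The case $I'=0$ was treated above. Otherwise, the log likelihood ratio is
$$\theta\sum_{i\le n}\chi_i-\frac{\theta^2I'}2+o_P(1),\qquad \sum_{i\le n}\chi_i\Rightarrow\mathcal N(0,I').$$
So the experiments converge to the observation of $\mathcal N(\theta,1/I')$ with $|\theta|\le1$.

By the asymptotic minimax theorem [18], the lower limit of their minimax risks is at least the minimax risk of this limit experiment. For a bounded normal mean, the minimax linear risk is at most $1.25$ times the minimax quadratic risk [9]. Here the minimax linear risk is $1/(1+I')$. The supremum over $\theta$ in (3.9) is therefore at least $0.8/(1+I)-o(1)$.

Finally, let $\lambda\to1$, $\kappa'\to c$, $p_1\to p_0$, $f_1\to f_0$ and $J\alpha(1-\alpha)\to1$. If $\tau=\infty$, also let $\nu\to1$. If $\tau<\infty$, then $1/(1+I)\to\tau/(\tau+2\rho)$. In both cases, (3.9) and (3.10) give the stated bounds. □

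## 4 Application to the usual spaces of curves

**The constant $\kappa$.** Let $1\le p<\infty$ and $q=\min\{p,p/(p-1)\}$. In $L^p[0,1]$,
$$\frac1{k^2}\sum_{i,j\le k}\|z_i-z_j\|^q\le\frac2k\sum_{i\le k}\|z_i\|^q$$
(see Wells and Williams [26]). This follows by interpolating between the Hilbert case $p=q=2$ and the triangle inequality, which gives $q=1$ for $p=1,\infty$. Hence $\kappa\le2^{1/q}$.

Conversely, take unit vectors with disjoint supports if $p\le2$, and Rademacher functions if $p\ge2$. They satisfy $\|se_i-s'e_j\|\ge2^{1/q}(s+s')/2$. So $\kappa=2^{1/q}$ and (H8) holds. The case $p=2$ covers every infinite-dimensional separable Hilbert space. The space $C[0,1]$ contains $\ell^1$ isometrically, so it has $\kappa=2$ and satisfies (H8).

For $\tau=\infty$ and $\rho<2$, Theorem 3.1 gives the following values.

| Space | $\kappa$ | $\lim R_n^{\rm cc}/R_n$ |
|---|---|---|
| Hilbert | $\sqrt2$ | $2^\rho$ |
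| $L^p[0,1]$ | $2^{1/q}$ | $2^{2\rho(1-1/q)}$ |
| $C[0,1]$ | $2$ | $1$ |

In this minimax sense, the curves with missing responses are most useful in a Hilbert space. They bring no first-order gain in $L^1$ or in $C[0,1]$.

**Brownian small ball probabilities.** Let $\mathcal F=L^2[0,1]$. Let $S$ be symmetric, with $|S|$ distributed as the norm of a Brownian motion. Then $\log\phi(h)\sim-1/(8h^2)$ (see [19]), so $\tau=\infty$ and $h_n(c)\sim(8\log n)^{-1/2}$. For $\omega(s)=L's^\gamma$ with $\gamma>0$ and $\rho<2$,
$$R_n\sim\Big(\frac{LL'}{4p_0f_0}\Big)^2(4\log n)^{-\rho},\qquad R_n^{\rm cc}\sim\Big(\frac{LL'}{4p_0f_0}\Big)^2(2\log n)^{-\rho}.$$
These risks are taken over all designs with this law of $S$, not over the Wiener measure alone.

Choose $K=1$ on $[-1,1]$, and define $h_K$ by $n\phi(h_K)=\exp(\sqrt{\log n})$. Then $h_K\sim h_n(\kappa)$ and the variance term in (3.2) is negligible. So $\widetilde t$ attains the exact constant here without knowledge of $b,\gamma,L,L',L_0,p_0$ or $f_0$.

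**A smooth example with selection bias.** Let $X=(X^{(1)},X^{(2)})$ be uniform on the unit disc, with $x=0$ and $S=\operatorname{sgn}(X^{(1)})\|X\|$. Let $Y$ be $X^{(2)}$ plus an independent standard normal error. Take
$$P(z)=\tfrac12+\tfrac14z^{(2)},\qquad \alpha=\tfrac12,\qquad K=1\text{ on }[-1,1],\qquad h_K=h,\qquad h_G=o(h).$$
Then $\phi(h)=h^2$, $f=(2\pi)^{-1/2}$ and $\Upsilon\equiv\frac12$. Moreover,
$$\operatorname{Cov}(P(X),F^X(0)\mid S)\sim-fS^2/8\quad\text{as }S\to0 .$$
So $B_K=0$ and $B_P\sim-fh^2/8$. Since $\kappa=0$, Theorem 3.2 gives
$$\mathbb E(\widehat t-t)^2\sim\frac{h^4}{64}+\frac{\pi}{nh^2},\qquad \mathbb E(\widetilde t-t)^2=\frac{\pi+o(1)}{nh^2}+o(h^4).$$
The formula of [4] would give $(1+o(1))/(4nh^2)+o(h^4)$ for $\widehat t$. It therefore fails in both terms, and stratification removes the omitted bias.

## 5 Conclusions

When responses are missing at random, the quadratic error of the local linear quantile estimator contains a selection bias. Stratifying all the curves multiplies the worst-case bound on this bias by $(\kappa/2)^{b+\gamma}$ and leaves the leading variance unchanged. Under (H1)–(H5) with rapidly varying small ball probabilities, this reduction is exactly optimal in every infinite-dimensional separable normed space.

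For regularly varying small ball probabilities, we have located the minimax constant only within a factor $1.25$, and the lower bound on $R_n$ uses (H8). The exact value in that case remains open, as does the extension to dependent curves.
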